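# Robust Kelly Gambling to Second Order: The Optimal Guaranteed Wealth under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional robust Kelly strategy of Sun and Boyd maximizes the worst-case growth rate $g$ of wealth when the law of the returns varies from round to round within a set $\Pi$. This determines the attainable log wealth after $N$ rounds only up to $o(N)$. We determine the next term. For an arbitrary set $\Pi$ of laws of bounded returns, the largest log wealth that any strategy guarantees with probability $1-\alpha$ is $Ng+q(\alpha)\sqrt N+o(\sqrt N)$. The coefficient is an explicit function of the smallest and largest variances of the Kelly log return over the least favorable laws. For finitely many outcomes and nondegenerate polyhedral, ellipsoidal, Wasserstein and standard divergence sets, the remainder is $O(\log N)$. Neither remainder can be improved in general.

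We also decide when the robust Kelly strategy attains the optimal coefficient. It does for boxes and nondegenerate ellipsoids. For polyhedra and Wasserstein balls it can lose a factor $e^{c\sqrt N}$ at every confidence level. A single other strategy attains the optimal expansion at all confidence levels, and keeps 99% of the robust Kelly wealth on every path.

## 1 Introduction

Kelly [1] proposed betting so as to maximize expected log wealth, and Breiman [2] showed that under a known law no other strategy does better in the long run. Sun and Boyd [3] let the law vary within an uncertainty set. Their main theoretical result (Theorems 7 and 8 there) asserts that the bet with the best worst-case expected log return has the best worst-case growth rate, and dominates essentially different strategies.

Strategies with the same worst-case rate can differ in wealth by a factor $e^{c\sqrt N}$, and a growth-rate theorem does not separate them. Sun and Boyd raise the finite-time behavior of their strategy as a question [3, Section 5]. We find the optimal guarantee on this finer scale, over all strategies.

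**Gambling.** Return vectors $r$ lie in a compact set $\mathcal R\subset[0,R_M]^n$, and bets lie in a compact convex subset $B$ of the probability simplex $\Delta_n$. We assume there is a safe bet $b^0\in B$ with $r^Tb^0\ge m>0$ on $\mathcal R$. Cash, which is available in [3], is such a bet. A *strategy* $\Lambda$ chooses $b_t\in B$ as a Borel function of $r_1,\dots,r_{t-1}$. Its wealth is $S_N=\prod_{t\le N}r_t^Tb_t$. In the *finite outcome case*, $\mathcal R$ has $K$ points and laws are vectors in $\Delta_K$.

**Kelly gambling.** For a law $\pi$ on $\mathcal R$, let $G_\pi(b)=\mathbf E_\pi\log(r^Tb)$, and let $b_\pi$ maximize it over $B$. Write
$$\ell_\pi=\log(r^Tb_\pi),\qquad W(\pi)=\mathbf E_\pi\ell_\pi,\qquad v(\pi)=\operatorname{Var}_\pi\ell_\pi .$$

**Robust Kelly gambling.** Let $\Pi$ be any nonempty set of laws on $\mathcal R$, and let $\bar\Pi$ be its closed convex hull in the weak topology. Put
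$$g=\max_{b\in B}\inf_{\pi\in\Pi}G_\pi(b).$$
The robust Kelly strategy $\Lambda^\star$ repeats a maximizer $b^\star$. Its wealth is $S_N^\star$, and $\ell^\star=\log(r^Tb^\star)$.

**Guaranteed wealth.** A *scenario in $\Pi$* chooses the conditional law $\pi_t\in\Pi$ of $r_t$ as a Borel function of the past returns. For $0<\alpha<1$, define
$$Q_N(\alpha;\Lambda)=\sup\{y:\ P(\log S_N<y)\le\alpha\text{ in every scenario in }\Pi\},\qquad Q_N(\alpha)=\sup_\Lambda Q_N(\alpha;\Lambda).$$

**Related work on robust growth.** Worst-case growth rates are characterized in continuous time by Kardaras and Robertson [4], and for betting on i.i.d. data with composite hypotheses by Ram and Ramdas [5]. Brandão, Harrow, Lee and Peres [6] find the first-order exponent for testing against an adaptive adversary. Cover [7] and Saha and Ramdas [8] give strategies that adapt to favorable data, whereas our gain is in the worst case itself.

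Rujeerapaiboon, Kuhn and Wiesemann [9] maximize a worst-case quantile of a quadratic approximation to growth under moment constraints. For a known law and constant bets, Long [10] optimizes finite-horizon quantiles, and Hakobyan and Lototsky [11] study the central limit correction. We know of no earlier determination of the $\sqrt N$ term of $Q_N(\alpha)$ for general markets and uncertainty sets.

**Related work on variance uncertainty.** Our limit law is the $G$-normal law of Peng [12]. Its tail formula and the associated rule for switching variances are known [13, 14], and were used for feedback coding in [15]. Song [16] proves a rate $\log N/\sqrt N$ in Peng's theorem for Lipschitz test functions. We need half-lines and a drift, and prove the required estimate directly. We also borrow the capped payoff of efficient hedging [17], robust dynamic programming [18], and the splitting of capital among strategies [7].

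**Contribution**

- At every horizon, we compare the robust problem with a Kelly gambler who is told each $\pi_t$ in advance (Theorem 4).
- We find the optimal $\sqrt N$ term for every $\Pi$, and one strategy that attains it (Theorem 5, the main result). The same strategy has the optimal almost sure lower envelope (Theorem 6).
- We characterize when the robust Kelly strategy is optimal to second order (Theorem 7).

## 2 Least favorable variances for standard uncertainty sets

This section introduces the two numbers that govern the second-order term. Proofs are in Section 6.

**Lemma 1.** *The bet $b_\pi$ can be chosen as a Borel function of $\pi$, and the following hold.*

*(a) $\mathbf E_\pi[r^Tb/r^Tb_\pi]\le1$ for all $b\in B$, and $\sup_\pi\mathbf E_\pi e^{|\ell_\pi|}<\infty$.*

*(b) $W$ and $v$ do not depend on the choice of $b_\pi$, and are continuous.*

*(c) $g=\min_{\bar\Pi}W$, and $G_\pi(b^\star)\ge g$ on $\bar\Pi$.*

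Define the compact set of *least favorable laws* and its extreme variances by
$$\Pi^\star=\{\pi\in\bar\Pi:W(\pi)=g\},\qquad \sigma_-^2=\min_{\Pi^\star}v,\qquad\sigma_+^2=\max_{\Pi^\star}v .$$
Let $\pi_\pm\in\Pi^\star$ attain these values. By (c), $b^\star$ is a Kelly bet for every $\pi\in\Pi^\star$, so $v(\pi)=\mathbf E_\pi(\ell^\star-g)^2$ on $\Pi^\star$.

Call the problem *regular* if, for some constant $C$,
$$\operatorname{dist}\big(v(\pi),[\sigma_-^2,\sigma_+^2]\big)\le C\sqrt{W(\pi)-g}\qquad\text{for all }\pi\in\bar\Pi. \tag{1}$$
Regularity is needed only for the $O(\log N)$ remainder. The next three theorems concern the finite outcome case.

**Polyhedra.** These include boxes, total variation balls and Wasserstein balls.

**Theorem 1.** *If $\Pi$ and $B$ are polytopes, the problem is regular. Given $b^\star$, the numbers $\sigma_\pm^2$ are the values of two linear programs.*

**Ellipsoids and divergence balls.**

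**Theorem 2.** *Let $\Pi=\{\pi\in\Delta_K:\psi(\pi)\le0\}$, where $\psi$ is lower semicontinuous, strongly convex, finite on the relative interior of $\Delta_K$, and negative somewhere. If $\sigma_+>0$, the problem is regular and $\sigma_-=\sigma_+$.*

This covers ellipsoids. It also covers the KL, reverse KL, $\chi^2$ and Hellinger balls of positive radius around a law of full support.

**Horse races with win bets.**

**Theorem 3.** *Suppose $B=\Delta_n$ and the outcomes are $o_1e_1,\dots,o_ne_n$, with odds $o_k>0$. Then for every $\Pi$ the problem is regular and $\Pi^\star=\{b^\star\}$.*

## 3 Second-order optimality under uncertainty

Consider an informed gambler who sees $\pi_t$ and bets $b_{\pi_t}$. Her wealth is $I_N=\prod_{t\le N}r_t^Tb_{\pi_t}$. Let
$$L_N(\alpha)=\sup\{y:\ P(\log I_N<y)\le\alpha\text{ in every scenario in }\bar\Pi\}.$$
In the worst case, her information is worth very little.

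**Theorem 4.** *For every $N$ and $0<\varepsilon<\min(\alpha,1-\alpha)$,*
$$L_N(\alpha-\varepsilon)-\log(1/\varepsilon)\le Q_N(\alpha)\le L_N(\alpha+\varepsilon)+\log(1/\varepsilon).$$

The proof replaces the indicator of reaching a target by the concave function $\min(w,1)$. The minimax theorem then lets us exchange the order of the two players in every round.

Let $\Phi$ be the standard normal distribution function. For $\sigma_+>0$ set
$$q(\alpha;\sigma_-,\sigma_+)=\begin{cases}\sigma_+\Phi^{-1}\Big(\dfrac{\alpha(\sigma_++\sigma_-)}{2\sigma_+}\Big),&\alpha\le\dfrac{\sigma_+}{\sigma_++\sigma_-},\\[2ex]-\sigma_-\Phi^{-1}\Big(\dfrac{(1-\alpha)(\sigma_++\sigma_-)}{2\sigma_-}\Big),&\text{otherwise,}\end{cases}$$
and set $q(\alpha;0,0)=0$. This function is jointly continuous. It equals $\sigma\Phi^{-1}(\alpha)$ when $\sigma_-=\sigma_+=\sigma$.

**Theorem 5 (main theorem).** *For every $\Pi$ and every $\alpha\in(0,1)$,*
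$$Q_N(\alpha)=Ng+q(\alpha;\sigma_-,\sigma_+)\sqrt N+o(\sqrt N).$$
*If the problem is regular and $\sigma_->0$, the remainder is $O(\log N)$.*

*For each $\gamma\in(0,1)$ there is a strategy $\Lambda^\circ$, independent of $N$ and $\alpha$, for which $Q_N(\alpha;\Lambda^\circ)$ satisfies the same expansions. Its wealth satisfies $S_N^\circ\ge(1-\gamma)S_N^\star$ for all $N$, on every path.*

There is a corresponding almost sure statement.

**Theorem 6.** *The strategy $\Lambda^\circ$ can be chosen so that, in every scenario in $\bar\Pi$,*
$$\liminf_{N\to\infty}\frac{\log S^\circ_N-Ng}{\sqrt{2N\log\log N}}\ge-\sigma_+\quad\text{almost surely}.$$
*When the returns are i.i.d. with law $\pi_+$, this lower limit is almost surely at most $-\sigma_+$ for every strategy.*

The robust Kelly strategy is governed by a larger set of laws, namely all the worst cases for its own bet:
$$\Pi^{\rm wc}=\{\pi\in\bar\Pi:G_\pi(b^\star)=g\}\supseteq\Pi^\star.$$
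Suppose $r^Tb^\star$ is bounded away from zero on $\mathcal R$. In the finite outcome case this is automatic once impossible outcomes are deleted, since $g>-\infty$. Let $s_-^2$ and $s_+^2$ be the extreme values of $\operatorname{Var}_\pi\ell^\star$ on $\Pi^{\rm wc}$. Then $[\sigma_-,\sigma_+]\subseteq[s_-,s_+]$.

**Theorem 7.** *Under this assumption,*
$$Q_N(\alpha;\Lambda^\star)=Ng+q(\alpha;s_-,s_+)\sqrt N+o(\sqrt N).$$
*If the two intervals coincide, $\Lambda^\star$ is optimal to second order for every $\alpha$. This holds for boxes and in the setting of Theorem 2. If they differ, then for every $\alpha$ there is $c_\alpha>0$ such that*
$$Q_N(\alpha;\Lambda^\circ)-Q_N(\alpha;\Lambda^\star)=(c_\alpha+o(1))\sqrt N .$$

## 4 Numerical example

Take three horses, each paying 3 per unit staked on a win, and let
$$\Pi=\{\pi\in\Delta_3:\pi_1-\pi_3\ge3/7\}.$$
This polytope is also the Wasserstein ball of radius $4/7$ around $(1,0,0)$ for the cost $|i-j|$.

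For $b^\star=(4,2,1)/7$ we have $\ell^\star=\log(6/7)+(1,0,-1)\log2$. So $G_\pi(b^\star)$ is minimized on the segment $\pi_1-\pi_3=3/7$, which joins $(3,4,0)/7$ to $(5,0,2)/7$. The segment contains $\pi=b^\star$, whose Kelly bet is $b^\star$. Hence $b^\star$ is the robust Kelly bet, and $g\approx0.143$.

On the segment, $\operatorname{Var}_\pi\ell^\star=(\pi_1+\pi_3-9/49)\log^22$. Together with Theorem 3, this gives
$$\sigma_\pm=\tfrac{\sqrt{26}}7\log2,\qquad s_-=\tfrac{\sqrt{12}}7\log2,\qquad s_+=\tfrac{\sqrt{40}}7\log2 .$$

| Coefficient of $\sqrt N$ | $\alpha=0.01$ | $\alpha=0.05$ | $\alpha=0.5$ |
|---|---|---|---|
| Robust Kelly, $\Lambda^\star$ | −1.52 | −1.11 | −0.18 |
| Optimal, $\Lambda^\circ$ | −1.17 | −0.83 | 0 |

**Table 1:** Second-order terms of the guaranteed log wealth.

The loss at small $\alpha$ does not require an adaptive scenario. Under the i.i.d. law $\pi=(5,0,2)/7$, the 5% quantile of $\log S^\star_N$ already has coefficient $s_+\Phi^{-1}(0.05)\approx-1.03$.

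This law also shows that the almost sure convergence of $S_N/S_N^\star$ asserted in [3, Theorem 7] cannot hold in every scenario. By continuity, some $b=(u,0,1-u)$ with $5/7<u<1$ has $G_\pi(b)=G_\pi(b^\star)$. For this bet, $\log(S_N/S^\star_N)$ is a nondegenerate centered random walk, which has no limit. Our proofs do not use that assertion.

## 5 Discussion

**The remainder $O(\log N)$ is sharp.** Take win bets with all odds equal to $n$, and $\Pi=\{\pi\}$ with $\pi$ nonuniform and of full support. The attainable terminal wealths are the nonnegative functions with mean one under the uniform law. So $Q_N(\alpha)=N\log n-\log M_N$, where $M_N$ is the least size of a set of outcome sequences with probability at least $1-\alpha$. Strassen's expansion [19] states that
$$\log M_N=N\operatorname{Ent}(\pi)-\sqrt{Nv(\pi)}\,\Phi^{-1}(\alpha)-\tfrac12\log N+O(1),$$
where $\operatorname{Ent}$ is Shannon entropy. Our remainder is therefore $\frac12\log N+O(1)$.

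**The remainder $o(\sqrt N)$ is sharp without regularity.** Take cash and one stock. Under the $j$th law in $\Pi$, let the stock's log return be $1+1/j\pm a_j$ with equal probabilities, where $1\ge a_j\downarrow1/2$. The stock always beats cash, so $g=1$ and $\sigma_\pm=1/2$. Using the $N$th law in every round, the Berry–Esseen theorem gives
$$Q_N(\alpha)\le N+a_N\Phi^{-1}(\alpha)\sqrt N+O(1).$$
For $\alpha<1/2$ the remainder thus has size at least $(a_N-\frac12)|\Phi^{-1}(\alpha)|\sqrt N-O(1)$, and $a_N$ may converge arbitrarily slowly.

**Computation and scope.** For a given horizon and target, our strategy comes from the recursion (3) below, which has one state variable. Each step is a convex problem: the robust Kelly problem with $\log$ replaced by another concave function. We do not determine the coefficient of $\log N$ in general.

Our upper bound allows scenarios that react to the past. If $\Pi$ is closed and convex and $\sigma_-=\sigma_+$, the i.i.d. scenario $\pi_+$ already gives it, by Theorem 5 applied to $\{\pi_+\}$.

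## 6 Supplementary Material: Proofs for Section 2

The constants $c,C$ may change from line to line. We use two standard facts.

- A continuous concave–convex function on a product of compact convex sets has a saddle point [20].
- An upper semicontinuous function on a product of a metric space and a compact metric space has a Borel maximizer in the second variable [21, Proposition 7.33].

Write $B_\varepsilon=(1-\varepsilon)B+\varepsilon b^0$. The function $G$ is jointly continuous when $b$ is restricted to $B_\varepsilon$.

**Proof of Lemma 1.** The function $G$ is the decreasing limit, as $\varepsilon\downarrow0$, of the continuous functions $\mathbf E_\pi\log(r^Tb+\varepsilon)$. So it is jointly upper semicontinuous, and a Borel choice of $b_\pi$ exists. Also $\log m\le W\le\log R_M$. By strict concavity of $\log$, the return $r^Tb_\pi$ is unique $\pi$-almost surely.

(a) The first inequality is classical [2, 22]. With $Z=r^Tb/r^Tb_\pi$, comparison with the bet $(1-\varepsilon)b_\pi+\varepsilon b$ gives
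$$\mathbf E_\pi\,\varepsilon^{-1}\log\Big(1+\frac{\varepsilon Z}{1-\varepsilon}\Big)\le-\varepsilon^{-1}\log(1-\varepsilon).$$
Fatou's lemma yields $\mathbf E_\pi Z\le1$. Taking $b=b^0$ gives $\mathbf E_\pi e^{-\ell_\pi}\le1/m$, while $e^{\ell_\pi}\le R_M$.

(b) Let $\pi_j\to\pi$, and pass to any subsequence along which $b_{\pi_j}\to b$. The law of $r^Tb_{\pi_j}$ under $\pi_j$ converges to the law of $r^Tb$ under $\pi$. By (a), the limit has no mass at zero, and the first two moments of the logarithms converge.

For $b'\in B$, pass to the limit in $G_{\pi_j}((1-\varepsilon)b'+\varepsilon b^0)\le W(\pi_j)$. This gives $G_\pi(b')+\log(1-\varepsilon)\le G_\pi(b)$ for every $\varepsilon$. So $b$ is a Kelly bet for $\pi$, and the limiting mean and variance are $W(\pi)$ and $v(\pi)$.

(c) The set $\{\pi:G_\pi(b^\star)\ge g\}$ is closed and convex, so it contains $\bar\Pi$. Hence $g\le\min_{\bar\Pi}W$. Conversely, the minimax theorem on $B_\varepsilon\times\bar\Pi$ gives $g\ge\min_{\bar\Pi}W+\log(1-\varepsilon)$ for every $\varepsilon$. ∎

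**An estimate for finitely many outcomes.** Delete the outcomes that have probability zero under all of $\Pi$. Then $\ell^\star$ is bounded. Fix $\pi\in\bar\Pi$ and put $\delta=W(\pi)-g$, which is bounded. We claim that
$$0\le G_\pi(b^\star)-g\le\delta,\qquad \max_{b\in B}\mathbf E_\pi\frac{r^Tb}{r^Tb^\star}\le1+C\sqrt\delta,\qquad|v(\pi)-\operatorname{Var}_\pi\ell^\star|\le C\sqrt\delta. \tag{2}$$

The first claim follows from Lemma 1(c). For the second, let $Z=r^Tb/r^Tb^\star-1$, which is uniformly bounded and at least $-1$. For $0<u\le1/2$,
$$\delta\ge\mathbf E_\pi\log(1+uZ)\ge u\mathbf E_\pi Z-Cu^2 .$$
Take $u=\min(1/2,\sqrt\delta)$, or let $u\to0$ if $\delta=0$.

For the third, let $d=\ell^\star-\ell_\pi$. It is uniformly bounded below, so $cd^2\le e^d-1-d$. We have $\mathbf E_\pi e^d\le1$ and $-\mathbf E_\pi d\le\delta$, so $\mathbf E_\pi d^2\le C\delta$. The two standard deviations are bounded and differ by at most $C\sqrt\delta$, which proves (2).

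The function $\operatorname{Var}_\pi\ell^\star$ is Lipschitz in $\pi$ and equals $v$ on $\Pi^\star$. So (1) follows whenever $\operatorname{dist}(\pi,\Pi^\star)\le C\sqrt\delta$.

**Proof of Theorem 1.** By Lemma 1 and Jensen's inequality,
$$\Pi^\star=\{\pi\in\Pi:\ G_\pi(b^\star)\le g,\ \ \mathbf E_\pi[r^Tb/r^Tb^\star]\le1\text{ for every vertex }b\text{ of }B\}.$$
This is a nonempty polytope, on which $v(\pi)=\mathbf E_\pi(\ell^\star-g)^2$ is linear. Hoffman's bound [23] says that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. By (2), that violation is at most $C\sqrt\delta$. ∎

**Proof of Theorem 2.** By convexity $\psi$ is negative at some interior point, so no outcome is deleted. Slater's condition gives $\lambda\ge0$ such that $G_\pi(b^\star)+\lambda\psi(\pi)\ge g$ wherever $\psi$ is finite. If $\lambda=0$, every coordinate of $\ell^\star$ is at least $g$, which forces $\sigma_+=0$. So $\lambda>0$.

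Any $\pi^\star\in\Pi^\star$ then minimizes the strongly convex function $G_\pi(b^\star)+\lambda\psi(\pi)$. Hence, for $\pi\in\Pi$,
$$\delta\ge G_\pi(b^\star)-g\ge G_\pi(b^\star)+\lambda\psi(\pi)-g\ge c\|\pi-\pi^\star\|^2 .$$
This proves regularity, and also $\Pi^{\rm wc}=\Pi^\star=\{\pi^\star\}$. ∎

**Proof of Theorem 3.** Taking $b=e_k$ in (2) gives $\pi_k\le(1+C\sqrt\delta)b^\star_k$. This also holds for deleted outcomes, where $\pi_k=0$. Hence $\|\pi-b^\star\|_1=2\sum_k(\pi_k-b_k^\star)_+\le C\sqrt\delta$. The case $\delta=0$ gives $\Pi^\star=\{b^\star\}$, and regularity follows. ∎

## 7 Supplementary Material: Proofs for Section 3

**Proof of Theorem 4.** For $w\ge0$ define
$$U_0(w)=\min(w,1),\qquad U_\tau(w)=\max_{b\in B}\min_{\pi\in\bar\Pi}\mathbf E_\pi U_{\tau-1}(w\,r^Tb). \tag{3}$$
By induction, each $U_\tau$ is continuous and concave. Continuity follows from compactness. For concavity, note that $U_\tau(w)$ is the maximum over $x\in wB$ of the concave function $\min_\pi\mathbf E_\pi U_{\tau-1}(r^Tx)$, and that $\{(w,x):w\ge0,\ x\in wB\}$ is convex. In particular, the maximum and minimum in (3) can be exchanged.

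Fix $y$ and write $U=U_N(e^{-y})$. We record three consequences of (3).

(A) Let $\Lambda^{N,y}$ play in round $t\le N$ a Borel maximizer in (3) for $\tau=N-t+1$ and $w=e^{-y}S_{t-1}$, and play $b^0$ afterwards. In every scenario in $\bar\Pi$, the process $U_{N-t}(e^{-y}S_t)$ is a submartingale. So $\mathbf EU_0(e^{-y}S_N)\ge U$.

(B) For any strategy and any $\eta>0$, some scenario in $\Pi$ has $\mathbf EU_0(e^{-y}S_N)\le U+N\eta$. Indeed, the minimum in (3) equals the infimum over a countable dense subset of $\Pi$. In each round, choose the first member of that subset that is within $\eta$ of the minimum for the bet played.

(C) Some scenario in $\bar\Pi$ has $\mathbf EU_0(e^{-y}I_N)\le U$. Indeed, let $\pi_t$ be a Borel minimizer of $\max_b\mathbf E_\pi U_{N-t}(e^{-y}I_{t-1}r^Tb)$. Then $U_{N-t}(e^{-y}I_t)$ is a supermartingale.

For the lower bound, let $y<L_N(\alpha-\varepsilon)$. By (C), $U\ge1-\alpha+\varepsilon$. Since $U_0(w)\le\mathbf 1\{w\ge\varepsilon\}+\varepsilon$, (A) gives
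$$Q_N(\alpha;\Lambda^{N,y})\ge y-\log(1/\varepsilon). \tag{4}$$

For the upper bound, let $y<Q_N(\alpha)$. By (B), $U\ge1-\alpha$. Let $S_N$ be the wealth of $\Lambda^{N,y}$ in any scenario in $\bar\Pi$. Lemma 1(a) gives $\mathbf E[S_N/I_N]\le1$, and pointwise
$$U_0(e^{-y}S_N)\le\mathbf 1\{I_N\ge\varepsilon e^y\}+\varepsilon S_N/I_N .$$
By (A), $P(I_N\ge\varepsilon e^y)\ge1-\alpha-\varepsilon$. Thus $y-\log(1/\varepsilon)\le L_N(\alpha+\varepsilon)$. ∎

**Two estimates for adapted sums.** In the next two lemmas, $0<\sigma_-\le\sigma_+$ are arbitrary numbers. Define
$$H(z)=\begin{cases}\frac{2\sigma_+}{\sigma_++\sigma_-}\Phi(z/\sigma_+),&z\le0,\\[1ex]1-\frac{2\sigma_-}{\sigma_++\sigma_-}\Phi(-z/\sigma_-),&z>0.\end{cases}$$
Its inverse is $q(\cdot\,;\sigma_-,\sigma_+)$. Let $\sigma(z)=\sigma_+$ for $z\le0$ and $\sigma(z)=\sigma_-$ for $z>0$. The derivative $h=H'$ is positive and continuous, and $H''(z)=-zh(z)/\sigma(z)^2$ is Lipschitz. Consequently
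$$zH'(z)+vH''(z)\le0\quad\text{for }v\in[\sigma_-^2,\sigma_+^2],\quad\text{with equality if }v=\sigma(z)^2. \tag{5}$$
In both lemmas $N\ge2$, $y\in\mathbb R$, and $C$ depends only on $\sigma_\pm$ and $M$.

**Lemma 2.** *(i) Let $\xi_t$ be martingale differences with conditional variances in $[\sigma_-^2,\sigma_+^2]$ and conditional fifth absolute moments at most $M$. Then*
$$P\Big(\sum_{t\le N}\xi_t<y\Big)\le H(y/\sqrt N)+C\frac{\log N}{\sqrt N}.$$

*(ii) Take two centered laws with variances $\sigma_\pm^2$ and fifth absolute moments at most $M$. There is a Borel rule that draws each $\xi_t$ from one of them, depending on the past, for which this probability is at least $H(y/\sqrt N)-C\log N/\sqrt N$.*

*Proof.* Let $p(z)=1/(1+z^2)$. For $f\in\{H,p\}$, the quantities $(1+|z|)|f'|$, $(1+z^2)|f''|$ and, almost everywhere, $|f'''|$ are at most $Cp$. Also $p(z-u)\le2(1+u^2)p(z)$.

Fix a sign $\iota=\pm1$, a constant $D\ge1$, and $\tau\ge D^2$. Let $\xi$ be centered, with variance $v\in[\sigma_-^2,\sigma_+^2]$ and $\mathbf E|\xi|^5\le M$. Put $\zeta=\xi+\iota D/\tau$ and $z=x/\sqrt\tau$.

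Expand $f(z-\zeta/\sqrt\tau)$ to second order. The remainder is at most $C\tau^{-3/2}|\zeta|^3(1+\zeta^2)p(z)$. Moreover,
$$f(x/\sqrt{\tau+1})=f(z)-zf'(z)/(2\tau)+O(\tau^{-2}p(z)).$$
Since $(D/\tau)^2\le1/\tau$, we obtain
$$\mathbf Ef\Big(\frac{x-\zeta}{\sqrt\tau}\Big)-f\Big(\frac x{\sqrt{\tau+1}}\Big)=-\frac{\iota Df'(z)}{\tau^{3/2}}+\frac{zf'(z)+vf''(z)}{2\tau}+O\Big(\frac{p(z)}{\tau^{3/2}}\Big), \tag{6}$$
with an implied constant $C_1$ independent of $D$.

Let $w_\tau(x)=\tau^{-1/2}p(x/\sqrt\tau)$. Apply (6) with $f=p$, and use $p+zp'=2p^2-p$ and $|p''|\le6p^2$. This gives
$$\begin{aligned}\tau^{3/2}\big(\mathbf Ew_\tau(x-\zeta)-w_{\tau+1}(x)\big)&=\tfrac12(p+zp'+vp'')+O(D\tau^{-1/2}p)\\&\le-\tfrac12p+C_2p^2+C_2D\tau^{-1/2}p,\end{aligned}$$
where $C_2$ is also independent of $D$.

Define $u_\tau(x)=H(x/\sqrt\tau)+\iota Aw_\tau(x)$ with $A=8C_1$. If $\iota=-1$, assume $v=\sigma(z)^2$. For either sign, (5) and (6) give
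$$\iota\,\tau^{3/2}\big(\mathbf Eu_\tau(x-\zeta)-u_{\tau+1}(x)\big)\le-Dh-\tfrac38Ap+AC_2p^2+AC_2D\tau^{-1/2}p. \tag{7}$$
Choose $D$ so that $Dh\ge AC_2p^2$ on the compact set $\{C_2p\ge1/8\}$. Off that set, $AC_2p^2\le Ap/8$. Then choose $T\ge D^2$ with $C_2DT^{-1/2}\le1/8$. The right side of (7) is now nonpositive for all $x$ and all $\tau\ge T$.

Put $\tau_t=T+N-t$ and
$$x_0=y+\iota\Big(\log N+\sum_{t=1}^N\frac D{\tau_t}\Big),\qquad x_t=x_{t-1}-\xi_t-\frac{\iota D}{\tau_t}.$$
Then $x_N=y-\sum_t\xi_t+\iota\log N$. Since $x_0-y=O(\log N)$ and both $h$ and $zh$ are bounded,
$$u_{T+N}(x_0)=H(y/\sqrt N)+O(\log N/\sqrt N)$$
uniformly in $y$.

For (i), take $\iota=1$. By (7), $u_{\tau_t}(x_t)$ is a supermartingale. Its final value is nonnegative, and on $\{\sum\xi_t<y\}$ it is at least $H(\log N/\sqrt T)\ge1-C/N$. Taking expectations proves (i).

For (ii), take $\iota=-1$, and use the law with variance $\sigma_+^2$ exactly when $x_{t-1}\le0$. Now $u_{\tau_t}(x_t)$ is a submartingale. Its final value is at most $1$, and on $\{\sum\xi_t\ge y\}$ it is at most $H(-\log N/\sqrt T)\le C/N$. This proves (ii). ∎

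The next lemma shows that a scenario gains almost nothing by leaving the variance interval, if doing so raises the mean as in (1).

**Lemma 3.** *Let $X_t$ be adapted, with conditional means $\mu_t\ge0$ and conditional variances $v_t$. Suppose that $\mathbf E[e^{|X_t|}\mid\mathcal F_{t-1}]\le M$ and $\operatorname{dist}(v_t,[\sigma_-^2,\sigma_+^2])\le M\sqrt{\mu_t}$. Then*
$$P\Big(\sum_{t\le N}X_t<y\Big)\le H(y/\sqrt N)+C\frac{\log N}{\sqrt N}.$$

*Proof.* Adjoin independent fair signs $\omega_t$. Let $\tilde v_t$ be the point of $[\sigma_-^2,\sigma_+^2]$ nearest to $v_t$. Define $\xi_t$ as follows.

- If $v_t\ge\sigma_-^2/4$, put $\rho_t=\sqrt{\tilde v_t/v_t}$ and $\xi_t=\rho_t(X_t-\mu_t)$. Here $|1-\rho_t|\le\min(1,C\sqrt{\mu_t})$.
- Otherwise put $\xi_t=\sigma_-\omega_t$. Here $\mu_t\ge c>0$.

The $\xi_t$ satisfy the hypotheses of Lemma 2(i), with a new moment bound. The difference $d_t=X_t-\mu_t-\xi_t$ is conditionally centered, and in both cases $\mathbf E[d_t^2e^{|d_t|/2}\mid\mathcal F_{t-1}]\le C\mu_t$.

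Use $e^x\le1+x+x^2e^{|x|}$. For a small enough constant $\theta\in(0,1/2]$,
$$\mathbf E[e^{-\theta(X_t-\xi_t)}\mid\mathcal F_{t-1}]\le e^{-\theta\mu_t}(1+C\theta^2\mu_t)\le1 .$$
By Markov's inequality, $\sum_t(X_t-\xi_t)\ge-\theta^{-1}\log N$ except with probability $1/N$. Apply Lemma 2(i) at $y+\theta^{-1}\log N$, and use that $H$ is Lipschitz. ∎

**Proof of Theorem 5.** In a scenario in $\bar\Pi$, put $X_t=\ell_{\pi_t}(r_t)-g$, so that $\sum_{t\le N}X_t=\log I_N-Ng$. By Lemma 1, $X_t$ has conditional mean $W(\pi_t)-g\ge0$, conditional variance $v(\pi_t)$, and a uniformly bounded conditional exponential moment. Let $\Psi_N(y)$ be the supremum of $P(\sum X_t<y)$ over these scenarios.

*The regular case with $\sigma_->0$.* Apply Lemma 3, and apply Lemma 2(ii) to the laws of $\ell_{\pi_\pm}-g$ under $\pi_\pm$. Together they give
$$\sup_y|\Psi_N(y)-H(y/\sqrt N)|\le C\log N/\sqrt N .$$
Since $H^{-1}$ is locally Lipschitz,
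$$L_N(\alpha\pm N^{-1/2})=Ng+q(\alpha;\sigma_-,\sigma_+)\sqrt N+O(\log N).$$
Now use Theorem 4 with $\varepsilon=N^{-1/2}$.

*The general case.* Fix a small $\eta>0$, and put $X_t'=X_t+\eta\omega_t$ with independent fair signs $\omega_t$. By Chebyshev's inequality, $|\sum(X'_t-X_t)|\le\sqrt{\eta N}$ except with probability $\eta$.

Let $J=[\sigma_-^2+\eta^2/2,\ \sigma_+^2+2\eta^2]$. By Lemma 1(b) and compactness, $v(\pi)+\eta^2\in J$ whenever $\pi\in\bar\Pi$ and $W(\pi)-g$ is small enough. Since $v$ is bounded, Lemma 3 applies to $X_t'$ with the variance interval $J$ and some $M$ depending on $\eta$. Writing $H_\eta$ for the corresponding function $H$, we get
$$\limsup_N\Psi_N(x\sqrt N)\le H_\eta(x+\sqrt\eta)+\eta .$$

Next apply Lemma 2(ii) to the two laws of $X_t'$ under $\pi_\pm$, whose variances are $\sigma_\pm^2+\eta^2$. Call the corresponding function $\tilde H_\eta$. Conditionally on the signs, the switching rule is a scenario in $\bar\Pi$. Averaging over the signs therefore gives
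$$\liminf_N\Psi_N(x\sqrt N)\ge\tilde H_\eta(x-\sqrt\eta)-\eta .$$

All limit points of $(L_N(\alpha)-Ng)/\sqrt N$ thus lie between $H_\eta^{-1}(\alpha-2\eta)-\sqrt\eta$ and $\tilde H_\eta^{-1}(\alpha+2\eta)+\sqrt\eta$. As $\eta\to0$, both bounds tend to $q(\alpha;\sigma_-,\sigma_+)$ by continuity of $q$. This holds for every $\alpha$. Apply Theorem 4 with fixed $\varepsilon$, let $N\to\infty$, and then let $\varepsilon\to0$.

*One strategy for all $N$ and $\alpha$.* Split the initial capital into separate accounts.

- Give $1-\gamma$ to $\Lambda^\star$.
- Give $c/(N^2(1+y^2))$ to $\Lambda^{N,y}$, for each $N\ge1$ and $y\in\mathbb Z$.
- Give $c/j^2$, for each $j\ge3$, to the constant bet $b(\theta_j)$ defined in the next proof.

Here $c$ makes the total equal to one. The combined bet is a wealth-weighted average of points of $B$, so it lies in $B$. This defines $\Lambda^\circ$, and $S_N^\circ\ge(1-\gamma)S^\star_N$.

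Let $y$ be the largest integer strictly below $L_N(\alpha-\varepsilon)$, with $\varepsilon$ as in either case above. Then $y=O(N)$, so (4) gives
$$Q_N(\alpha;\Lambda^\circ)\ge L_N(\alpha-\varepsilon)-\log(1/\varepsilon)-O(\log N).$$
Since also $Q_N(\alpha;\Lambda^\circ)\le Q_N(\alpha)$, both expansions hold for $\Lambda^\circ$. ∎

**Proof of Theorem 6.** For $0<\theta\le1/2$, let $b(\theta)$ attain
$$e^{\kappa(\theta)}=\min_{b\in B_{\theta^2}}\max_{\pi\in\bar\Pi}\mathbf E_\pi(e^{-g}r^Tb)^{-\theta}.$$
The objective is continuous, convex in $b$ and affine in $\pi$. Exchange the minimum and maximum, and use the bet $(1-\theta^2)b_\pi+\theta^2b^0$. Taylor expansion, with the uniform moment bound of Lemma 1(a), gives
$$\kappa(\theta)\le\max_{\pi\in\bar\Pi}\big[-\theta(W(\pi)-g)+\theta^2v(\pi)/2\big]+C\theta^3.$$
For each $\eta>0$, compactness gives $v\le\sigma_+^2+\eta+C_\eta(W-g)$ on $\bar\Pi$. Hence $\kappa(\theta)\le(\sigma_+^2+o(1))\theta^2/2$ as $\theta\to0$.

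We finish with the classical union bound over exponential supermartingales. Put $\theta_j=\exp(-j/\log j)$ for $j\ge3$, and let $S_N^{(j)}$ be the wealth of $b(\theta_j)$. In every scenario in $\bar\Pi$, the process
$$\exp\big(-\theta_j(\log S_N^{(j)}-Ng)-N\kappa(\theta_j)\big)$$
is a nonnegative supermartingale starting at one. It ever exceeds $j\log^2j$ with probability at most $1/(j\log^2j)$. By Borel–Cantelli, almost surely, for all large $j$ and all $N$,
$$\log S_N^{(j)}-Ng\ge-\big(N\kappa(\theta_j)+\log(j\log^2j)\big)/\theta_j .$$

Fix $a>\sigma_+$. Since $\theta_{j+1}/\theta_j\to1$, we can choose $j=j(N)$ with $\theta_j\sim a^{-1}\sqrt{2\log\log N/N}$. Then $\log j\sim\log\log N$, and the right side is at least
$$-\Big(\frac{\sigma_+^2}{2a}+\frac a2+o(1)\Big)\sqrt{2N\log\log N}\ \ge\ -(a+o(1))\sqrt{2N\log\log N}.$$
The weight $c/j^2$ costs only $O(\log\log N)$ in log wealth. Letting $a\downarrow\sigma_+$ proves the first claim.

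Under i.i.d. $\pi_+$, the ratio $S_N/I_N$ is a nonnegative supermartingale for any strategy, so it is almost surely bounded. The law of the iterated logarithm for the i.i.d. sum $\log I_N$ gives the second claim. ∎

**Proof of Theorem 7.** Apply Theorem 5 with $B=\{b^\star\}$. The growth rate is still $g$, and the least favorable set becomes $\Pi^{\rm wc}$. This gives the expansion.

Suppose the intervals differ. If $\sigma_-=0$, then $s_-=0$ and $s_+>\sigma_+$. The claim follows because $q(\alpha;0,s)=s\Phi^{-1}(\alpha/2)$ is strictly decreasing in $s$.

If $\sigma_->0$, then $s_-/s_+<\sigma_-/\sigma_+$. Replacing $\sigma_\pm$ by $s_\pm$ strictly increases $H(z)$ at every $z$:

- For $z\le0$, the factor $2\sigma_+/(\sigma_++\sigma_-)$ strictly increases, and $\Phi(z/\sigma_+)$ does not decrease.
- For $z>0$, the factor $2\sigma_-/(\sigma_++\sigma_-)$ strictly decreases, and $\Phi(-z/\sigma_-)$ does not increase. If $s_-=0$, the new value of $H(z)$ is $1$.

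Both functions are continuous, so $q(\alpha;s_-,s_+)<q(\alpha;\sigma_-,\sigma_+)$ for every $\alpha$.

In the setting of Theorem 2 we showed that $\Pi^{\rm wc}=\Pi^\star$. For a box $\{\pi\in\Delta_K:l\le\pi\le u\}$ with $l\ge0$, linear programming duality gives a threshold $\lambda$ with the following property. Every $\pi\in\Pi^{\rm wc}$ has $\pi_k=u_k$ where $\ell^\star_k<\lambda$, and $\pi_k=l_k$ where $\ell_k^\star>\lambda$. So $\ell^\star$ has the same distribution under all $\pi\in\Pi^{\rm wc}$, and $s_-=\sigma_-=\sigma_+=s_+$. ∎
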